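# The Capacity of Split-Model Machine Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sharp MinMax (Tang & Khanna, 2026) unlearns by masking a model into two parts, one trained on the retain set $\mathcal R$ and the other on the forget set $\mathcal F$. We ask how many weights such a split needs, and answer exactly for the linear signal-noise model with square loss. Call the number of samples per weight in a part its *load*. When the two loads sum to less than one, split training converges under a random or largest-gradient mask. When they sum to more than one, it diverges exponentially under **every** mask, including masks chosen with full knowledge of the data, even though each part could fit its own task. Splitting therefore raises the required number of weights from $|\mathcal R|+|\mathcal F|$ to $(\sqrt{|\mathcal R|}+\sqrt{|\mathcal F|})^2$. We also compute the size of the unlearning update, and show that the smallest-gradient mask can diverge at arbitrarily small load.

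## 1 Introduction

An unlearning algorithm must change a model's behavior on $\mathcal F$ while preserving it on $\mathcal R$, and the two gradients compete for the same weights. Sharp MinMax gives each objective its own weights. It applies sharpness-aware minimization (SAM) to a retain part and sharpness maximization to a forget part. Tang & Khanna (2026) assign 5% of the weights to the forget part on ImageNet and 30% on CIFAR-100, and attribute the difference to overparameterization. Their theorems concern only the unsplit model. This leaves a basic question: *if each part is large enough for its own task, does the split work?*

The two parts have disjoint weights but share an output. An update to the forget part disturbs the retain predictions, and the retain part fits that disturbance as if it were label noise. Its correction then disturbs the forget predictions. Interpolating noise at load $\lambda$ amplifies its variance by $\lambda/(1-\lambda)$ (Hastie et al., 2022). This suggests that the feedback dies out exactly when

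$$\frac{\lambda_R}{1-\lambda_R}\cdot\frac{\lambda_F}{1-\lambda_F}<1,\qquad\text{that is,}\qquad \lambda_R+\lambda_F<1. \tag{1}$$

The heuristic treats the data as fresh in every round, ignores the shared signal, and assumes that the mask is independent of the data. We prove (1) without these simplifications. We use a linear model and the square loss, and we replace gradient ascent by fitting flipped labels. Our contributions are as follows.

**Sharp Threshold:** Condition (1) separates exponential convergence from exponential divergence. It does not involve the retain weight $\alpha$, the learning rate, or the sharpness parameters.

**Impossibility for All Masks:** Above the threshold, a given mask is stable with probability small enough for a union bound over all masks. No saliency score can improve the capacity.

**Choosing the Split:** Below the threshold, the squared length of the update carries a factor $1/(1-\lambda_R-\lambda_F)$. Giving the largest gradients to the forget part attains the threshold for every signal we allow. Giving it the smallest gradients does not.

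## 2 Preliminaries

### 2.1 Data and Model Construction

As in Tang & Khanna (2026), an input with label $y\in\{\pm1\}$ has one signal patch $y\varphi\in\mathbb R^d$ and $P-1$ copies of a noise patch $\xi\sim\mathcal N(0,\sigma_p^2I)$. We take their two-layer CNN with one filter per class and tie the filters, $w_{+1}=-w_{-1}=w$. Its output is then $\langle w,y\varphi+(P-1)\xi\rangle$.

Choose units so that $(P-1)\sigma_p\sqrt d=1$. The vector of training margins is $Xw$, where $X\in\mathbb R^{n\times d}$ has independent $\mathcal N(\varphi,I/d)$ rows. Its retain and forget rows form $X_R$ and $X_F$, with $n_R=|\mathcal R|$ and $n_F=|\mathcal F|$. The pretrained model is any $w^0$ with $Xw^0=\mathbf 1$. The two losses are

$$\mathcal L_R(w)=\tfrac12\|X_Rw-\mathbf 1\|^2,\qquad \mathcal L_F(w)=\tfrac12\|X_Fw+\mathbf 1\|^2 .$$

Any other common forget target different from $1$ only rescales the displacement $w-w^0$. This includes the target $0$, which is random labeling in expectation.

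### 2.2 Split Unlearning

A *mask* assigns $d_F$ coordinates to the forget part and $d_R=d-d_F$ to the retain part. Let $\Pi_F,\Pi_R$ be the coordinate projections. The *top* and *bottom* masks give the forget part the largest and smallest entries of $|\nabla\mathcal L_F(w^0)|$, respectively. An *independent* mask is any mask independent of $X$.

Training alternates between the parts:

$$\begin{aligned} w^{t+1/2}&=w^t-\eta\alpha\,\Pi_R\nabla\mathcal L_R(w^t+\epsilon_R^t),\\ w^{t+1}&=w^{t+1/2}-\eta(1-\alpha)\,\Pi_F\nabla\mathcal L_F(w^{t+1/2}-\epsilon_F^t). \end{aligned}\tag{2}$$

The first line is SAM (Foret et al., 2021). The second is sharpness maximization, whose gradient $2\nabla\mathcal L(w)-\nabla\mathcal L(w+\epsilon)$ equals $\nabla\mathcal L(w-\epsilon)$ for a quadratic loss.

Our default is the unnormalized perturbation (Andriushchenko & Flammarion, 2022),

$$\epsilon_R^t=\rho_R\Pi_R\nabla\mathcal L_R(w^t),\qquad \epsilon_F^t=\rho_F\Pi_F\nabla\mathcal L_F(w^{t+1/2}),\qquad \rho_R,\rho_F\ge0 .$$

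Sec. 3.4 treats perturbations of fixed radius. The residual is $r^t=(X_Rw^t-\mathbf 1,\;X_Fw^t+\mathbf 1)$.

### 2.3 Loads

**Assumption 2.1.** As $d\to\infty$:

1. $n_R/d\to\nu_R$, $n_F/d\to\nu_F$ and $d_F/d\to p$, where $0<\nu_F<\nu_R$ and $\nu_F<p<1-\nu_R$.
2. $\sqrt n\,\|\varphi\|\le s_0$ for an arbitrary constant $s_0$.
3. The hyperparameters are fixed. With $K_0=(3+s_0)^2$, the functions $\pi_R(x)=\eta\alpha(1+\rho_Rx)$ and $\pi_F(x)=\eta(1-\alpha)(1-\rho_Fx)$ map $[0,K_0]$ into $(0,1/K_0]$.

This assumption is in force throughout. We call $p$ the *cutoff* and define the loads

$$\lambda_R=\frac{\nu_R}{1-p},\qquad \lambda_F=\frac{\nu_F}{p},\qquad \lambda=\lambda_R+\lambda_F .$$

Each load is below one, so either part converges to zero loss on its own task if the other is frozen. Since $n<d$, unsplit gradient descent also drives both losses to zero.

We write "w.h.p." for probability tending to one. The positive constants $c,K$ do not depend on $d$ or $t$ and may change between lines.

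## 3 Capacity of the Split

### 3.1 The Loads Add

**Theorem 3.1.** *(Convergence below unit load). Let $\lambda<1$, and use an independent mask or the top mask. Then w.h.p. $\|r^t\|\le K(1-c)^t\|r^0\|$ for all $t$, and $w^t$ converges to a point $w^\infty$ at which both losses vanish.*

**Theorem 3.2.** *(Divergence of every mask above unit load). Let $\lambda>1$. Then w.h.p., simultaneously for all masks of size $d_F$,*

$$\liminf_{t\to\infty}\|r^t\|^{1/t}\ge1+c .$$

See proofs in App. C.3 and C.4. The condition $\lambda<1$ is equivalent to $p^2-(1-\nu_R+\nu_F)p+\nu_F<0$. Solving this inequality gives the capacity.

**Corollary 3.2.1.** *(Square-root law). If $\sqrt{\nu_R}+\sqrt{\nu_F}>1$, Theorem 3.2 applies at every cutoff allowed by Assumption 2.1. If $\sqrt{\nu_R}+\sqrt{\nu_F}<1$, Theorem 3.1 applies for $p\in(p_-,p_+)$ and Theorem 3.2 applies for $p\notin[p_-,p_+]$, where*

$$p_\pm=\tfrac12\Big(1-\nu_R+\nu_F\pm\sqrt{(1-\nu_R+\nu_F)^2-4\nu_F}\Big).$$

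Thus **splitting costs $2\sqrt{|\mathcal R||\mathcal F|}$ additional weights**, to leading order. To forget 5% of the data, a split model needs about 44% more weights than an unsplit one. The interval of usable cutoffs widens as $d/n$ grows, which makes precise the role of overparameterization suggested by Tang and Khanna.

### 3.2 Choosing the Cutoff

Let $a=n_R^{-1/2}X_R^\top\mathbf 1$ and $b=n_F^{-1/2}X_F^\top\mathbf 1$. For a vector in $\mathbb R^d$, subscripts $R,F$ denote its restrictions to the two parts. Put

$$\theta_R=\frac{\langle a_R,b_R\rangle}{\|a_R\|^2},\qquad \theta_F=\frac{\langle a_F,b_F\rangle}{\|b_F\|^2},\qquad\theta=\theta_R\theta_F .$$

The number $\theta$ measures the feedback through the signal shared by the two sets.

**Theorem 3.3.** *(Size of the update). Under the conditions of Theorem 3.1,*

$$\frac{\|w^\infty-w^0\|^2}{4n_F}=\frac1{1-\lambda}\cdot\frac{\theta_F^2\|a_R\|^{-2}+\|b_F\|^{-2}}{(1-\theta)^2}+o_P(1).\tag{3}$$

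*If $w^0$ is the minimum-norm interpolant, the test error of $w^\infty$ tends to $1/2$ when first $d\to\infty$ and then $p\to p_\pm$. If $n\|\varphi\|^2\to0$ and the mask is independent, (3) tends to $1/(p(1-\lambda))$, which is minimized at*

$$p^*=1-\sqrt{\nu_R}.$$

See proof in App. C.5. Near either end of the interval, the method meets all its training targets while losing its test accuracy. With negligible signal, the cutoff that gives the smallest update does not depend on the size of the forget set.

### 3.3 Choosing the Mask

Tang & Khanna (2026) describe both orientations of the mask. Their Algorithm 1 selects the smallest gradient magnitudes, while the accompanying appendix text selects the largest. In our model the choice matters.

**Theorem 3.4.** *(Failure of the bottom mask). For every $p\in(0,1)$ there is $\mu_0(p)$ with the following property. Suppose that the entries of $\varphi$ have equal magnitude and $\sqrt{n_F}\|\varphi\|=\mu$ for a fixed $\mu\ge\mu_0(p)$. Then for any $\lambda<1$, the bottom mask gives $\liminf_t\|r^t\|^{1/t}\ge1+c$ w.h.p.*

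See proof in App. C.6. The bottom mask selects coordinates on which the noise of $\mathcal F$ partly cancels the signal. An update along them can move the retain margins more than the forget margins, which leads to $\theta>1$.

### 3.4 Fixed Radii and Other Losses

**Corollary 3.5.** *(Extensions). The following hold w.h.p., for the masks of Theorem 3.1 when $\lambda<1$ and for all masks when $\lambda>1$.*

1. *Allow arbitrary perturbations of norm at most $\tau$ in (2), such as normalized SAM perturbations, masked or not. If $\lambda<1$, then $\|r^t\|\le K(1-c)^t\|r^0\|+K\tau$. If $\lambda>1$, there is a data-dependent $\tau_0>0$ such that $r^t$ diverges exponentially for $\tau<\tau_0$. For any $\tau$, it diverges once the forget target is far enough from $1$.*
2. *Replace the square losses by smooth losses of the margin, one for each set, each with a minimizer of positive curvature. Cross-entropy with soft labels is an example. Suppose Assumption 2.1(3) holds after each part's step size and $\rho$ are multiplied by its curvature. Then the vector of optimal margins is locally exponentially stable if $\lambda<1$ and unstable if $\lambda>1$.*

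See proof in App. C.7.

## 4 Conclusion

Giving the retain and forget objectives separate weights turns their interference into a feedback loop. In the linear signal-noise model, a well-chosen mask makes the loop stable when the loads sum to less than one, and no mask does so when they sum to more. This determines how large a model must be before it can be split and which cutoffs can be used.

## A Related Works

### A.1 Masked Unlearning

SalUn (Fan et al., 2024) restricts updates to a gradient-saliency mask, and gradient routing (Cloud et al., 2024) sends different data to different weights. Bai et al. (2026) justify saliency thresholding by analyzing individual update directions.

The closest unlearning theory is that of Chang & Khanna (2026). They derive stability conditions for unsplit descent-ascent, where instability means escape from the pretrained minimum. They also argue informally that splitting reduces retain-forget interference. We know of no earlier convergence threshold for split unlearning, or any impossibility result covering all masks.

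### A.2 Partitioned Regression

Hellkvist et al. (2021) divide the coordinates of a linear regression among workers. They show that the test error can blow up when a block's size is close to the sample size. Their workers share one convex objective. Ours have different objectives, and divergence can occur with both blocks far from their interpolation thresholds.

### A.3 Random Linear Systems

Stability thresholds for random systems go back to May (1972). The role of a Hilbert–Schmidt norm in locating the spectral edge is known from Guionnet et al. (2011) and Ahmadian et al. (2015), and it predicts (1) for a fixed mask without signal.

Covering all masks requires a large-deviation bound. Ben Arous & Zeitouni (1998) prove one for i.i.d. Gaussian matrices from an explicit eigenvalue density, which we do not have. We instead show that the characteristic polynomial is very unlikely to be small at many points at once. Borrowed techniques are credited where they are used.

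## B Limitations and Future Work

The results concern a linear model, Gaussian noise and full batches, and we report no experiments. They do not cover cross-entropy ascent, untied ReLU filters, or the critical case $\lambda=1$. For perturbations of fixed radius, divergence is proved only when the radius is small relative to the requested change in margin. Finally, convergence means that the method reaches its own targets. It does not imply indistinguishability from retraining.

## C Detailed Formulations and Proofs

We write $\|\cdot\|_{\rm HS}$ for the Frobenius norm and $\operatorname{spr}$ for the spectral radius. The event $\mathcal E=\{\|X\|^2\le K_0\}$ holds w.h.p. and does not depend on the mask. Deterministic estimates below are made on $\mathcal E$.

Rotate the rows within each set, together with their targets, so that the normalized all-ones vector becomes $e_1$. This leaves the iterates unchanged. The first rows of $X_R,X_F$ are now $a\sim\mathcal N(\sqrt{n_R}\varphi,I/d)$ and $b\sim\mathcal N(\sqrt{n_F}\varphi,I/d)$. The other rows are $\mathcal N(0,I/d)$, and all rows are independent. Moreover,

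$$r^0=(0,\,2\sqrt{n_F}\,e_1),\qquad \nabla\mathcal L_F(w^0)=2\sqrt{n_F}\,b .$$

In particular, the top and bottom masks depend only on $b$.

### C.1 The Iteration Matrix

Put retain rows and retain coordinates first, and write

$$X=\begin{pmatrix}A&B\\C&D\end{pmatrix},\qquad J=\begin{pmatrix}0&B\\C&0\end{pmatrix},\qquad Y_R=A^\top\pi_R(AA^\top),\qquad Y_F=D^\top\pi_F(DD^\top).$$

The matrices $S_R=I-AY_R$ and $S_F=I-DY_F$ are symmetric with spectrum in $[0,1]$. Update (2) gives $r^{t+1}=Tr^t$, where

$$T=\begin{pmatrix}I&-BY_F\\0&S_F\end{pmatrix}\begin{pmatrix}S_R&0\\-CY_R&I\end{pmatrix}.$$

Let $S=\operatorname{diag}(S_R,S_F)$ and $Q(z)=\operatorname{diag}(Q_R,Q_F)$, where

$$Q_R=zY_R(z-S_R)^{-1},\qquad Q_F=Y_F(z-S_F)^{-1}.$$

These are defined for $|z|\ge1$, because $A$ and $D$ almost surely have full row rank. Multiplying out gives

$$(z-T)\begin{pmatrix}I&0\\CY_R&I\end{pmatrix}=\begin{pmatrix}z-S_R&BY_F\\zCY_R&z-S_F\end{pmatrix}=(I+JQ)(z-S).\tag{4}$$

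Hence, with $M(z)=I+Q(z)J$,

$$\det M(z)=\frac{\det(z-T)}{\det(z-S)},\qquad (I+JQ)^{-1}=I-JM^{-1}Q.\tag{5}$$

For $s\in[0,1]$ and $|z|\ge1$ we have $|z-s|\ge|z|(1-s)$. Therefore

$$\|AQ_R\|\le1,\quad\|DQ_F\|\le1,\qquad Q_R=A^+(AQ_R),\quad Q_F=D^+(DQ_F).\tag{6}$$

At $z=1$, $Q_R$ and $Q_F$ equal the pseudoinverses $A^+$ and $D^+$.

**Lemma C.1.** *(Unstable modes are excited). Almost surely on $\mathcal E$, for every mask with $\operatorname{spr}T>1$, some left eigenvector $u$ for an eigenvalue of maximal modulus satisfies $u^\top r^0\ne0$. Consequently $\|r^t\|^{1/t}\to\operatorname{spr}T$.*

*Proof.* There are finitely many masks, so fix one. Let $u=(u_R,u_F)$ be a left eigenvector with eigenvalue $|z|>1$. If $u_F=0$, the first block column of (4) gives $u_R=0$. Thus $u_F\ne0$.

Replacing $X_F$ by $OX_F$, with $O$ orthogonal, conjugates $T$ by $\operatorname{diag}(I,O)$ and replaces $u_F$ by $Ou_F$. For Haar-distributed $O$, we have $e_1^\top Ou_F\neq0$ almost surely. When $\varphi=0$ this replacement preserves the law of $X$, which proves the first claim. For other $\varphi$, the law of $X$ is absolutely continuous with respect to that one. The second claim follows from $u^\top r^t=z^tu^\top r^0$. ∎

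### C.2 The Feedback Loop Below Unit Load

We use the following form of Theorem 2.1 of Bandeira et al. (2023). Let $Z=Z_0+\sum_i\xi_iZ_i$, with deterministic Hermitian $d\times d$ matrices $Z_i$ and independent real standard Gaussians $\xi_i$. Let $Z_{\rm free}=Z_0\otimes1+\sum_iZ_i\otimes s_i$ for a free semicircular family $(s_i)$. Put

$$\sigma^2=\Big\|\sum_{i\ge1}Z_i^2\Big\|,\qquad v^2=\sup_{\|H\|_{\rm HS}\le1}\sum_{i\ge1}|\operatorname{tr}Z_iH|^2 .$$

With probability at least $1-e^{-t^2}$, every eigenvalue of $Z$ lies within $K(\sqrt{v\sigma}(\log d)^{3/4}+vt)$ of the spectrum of $Z_{\rm free}$. Here $K$ is universal.

**Lemma C.2.** *(Gaussian loop). Let $Q_R\in\mathbb C^{d_R\times n_R}$ and $Q_F\in\mathbb C^{d_F\times n_F}$ be deterministic with bounded norms. Put $g_R=\|Q_R\|_{\rm HS}^2/d$ and $g_F=\|Q_F\|^2_{\rm HS}/d$, and suppose $g_Rg_F\le\gamma$ for a fixed $\gamma\in(0,1)$. Let*

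$$N=\begin{pmatrix}0&Q_RG_1\\Q_FG_2&0\end{pmatrix},$$

*where $G_1,G_2$ have independent $\mathcal N(0,1/d)$ entries. Let $x,x'$ be deterministic vectors of bounded norm.*

1. *W.h.p. $\|N^k\|\le K\gamma^{k/8}$ for all $k$, where $K$ depends only on $\gamma$ and the bound on $\|Q_R\|,\|Q_F\|$.*
2. *The vector $\hat x=(I+N)^{-1}x$ satisfies $x'^\top\hat x=x'^\top x+o_P(1)$.*
3. *If $Q_R,Q_F,x$ are real, then $\|\hat x_R\|^2=\|x_R\|^2+g_R\|\hat x_F\|^2+o_P(1)$, and likewise with $R,F$ exchanged.*

*Proof.* Write $N=\sum_i\xi_iE_i$, with one term for each entry of $G_1,G_2$. Each $E_i$ occupies a single off-diagonal block, so $E_i^2=0$.

As in Lehner (1999), represent $s_i=l_i+l_i^*$ on Fock space, where $l_i^*l_j=\delta_{ij}$. Put $N_+=\sum E_i\otimes l_i$ and $N_-=\sum E_i\otimes l_i^*$. Then $N_-N_+=\sum E_i^2\otimes1=0$, so for every $\omega\in\mathbb C$,

$$I-\omega N_{\rm free}=(I-\omega N_-)(I-\omega N_+).$$

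The same relations give $\|N_+^k\|^2=\|\Phi^k(I)\|$ and $\|N_-^k\|^2=\|\Psi^k(I)\|$, where $\Phi(H)=\mathbb E N^*HN$ and $\Psi(H)=\mathbb E NHN^*$. For scalars $s,t$,

$$\Phi(\operatorname{diag}(sI,tI))=\operatorname{diag}(tg_FI,\;sg_RI),$$

$$\Psi(\operatorname{diag}(sQ_RQ_R^*,\,tQ_FQ_F^*))=\operatorname{diag}(tg_FQ_RQ_R^*,\;sg_RQ_FQ_F^*).$$

Also $\Psi(I)=\operatorname{diag}(\frac{d_F}{d}Q_RQ_R^*,\frac{d_R}{d}Q_FQ_F^*)$. Thus $\|N_\pm^k\|\le K\gamma^{k/4}$, and $I-\omega N_{\rm free}$ has a uniformly bounded inverse on the disc $|\omega|\le\gamma^{-1/8}$.

Apply the cited theorem to the Hermitian dilation of $I-\omega N$, for which $\sigma=O(1)$ and $v=O(d^{-1/2})$. For each $\omega$ in the disc, it gives $\sigma_{\min}(I-\omega N)\ge c$ w.h.p. Since $\|N\|\le K$ w.h.p., a finite net makes this uniform in $\omega$. Cauchy's estimate proves part 1.

For the other parts we use Gaussian conditioning, as in Bolthausen (2014). Put $x_k=N^kx$. Let $\mathcal V_k$ be spanned by the real and imaginary parts of the two blocks of $x_0,\dots,x_{k-1}$. Revealing $G_1,G_2$ successively on these directions determines $x_0,\dots,x_k$ and leaves their restrictions to $\mathcal V_k^\perp$ Gaussian.

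We claim that the projection of $x_k$ onto $\mathcal V_k$ is $o_P(1)$ for each fixed $k$. This is trivial for $k=0$. If it holds for $k$, then $x_{k+1}=Nx_k^\perp+o_P(1)$, where $x_k^\perp$ is the component in $\mathcal V_k^\perp$. Conditionally on what was revealed, $Nx_k^\perp$ is centered Gaussian with covariance of norm $O_P(1/d)$. Its projections onto $\mathcal V_{k+1}$ and $x'$ are therefore $o_P(1)$, which proves the claim.

In the real case, the same representation gives $\|x_{k+1,R}\|^2=g_R\|x_{k,F}\|^2+o_P(1)$ and its counterpart for $F$. Now sum $\hat x=\sum_k(-1)^kx_k$. The terms are asymptotically orthogonal in each block, and part 1 controls the tail. ∎

The next lemma isolates the rows $a,b$ as a finite-rank perturbation, in the manner of Tao (2013). Padding vectors with zeros, put $U=[Q_Re_1,\,Q_Fe_1]$ and $V=[a_F,\,b_R]$. Define $N$ by $M(z)=I+N+UV^\top$.

**Lemma C.3.** *(Reduction to two dimensions). Let $\lambda<1$, and let the mask depend only on $b$ and independent randomness. W.h.p. $\sigma_{\min}(A),\sigma_{\min}(D)\ge c$. For each fixed $|z|\ge1$, Lemma C.2 applies conditionally to $N$, with constants independent of $z$, and*

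$$I_2+V^\top(I+N)^{-1}U=\begin{pmatrix}1&\theta_F\chi_F\\\theta_R\chi_R&1\end{pmatrix}+o_P(1).\tag{7}$$

*Here $\chi_R=e_1^\top AQ_Re_1$ and $\chi_F=e_1^\top DQ_Fe_1$ have modulus at most one, and equal one at $z=1$.*

*Proof.* W.h.p. $\|a\|,\|b\|\le K$ and $\|a_R\|\ge c$. Also $\|b_F\|\ge c$ w.h.p., because $\mathbb P(|b_j|\le t/\sqrt d)\le t$ and the mask contains a fixed fraction of the coordinates.

Condition on $a,b$ and the mask. The remaining rows $A'$ of $A$ are centered Gaussian, so w.h.p. $\sigma_{\min}(A')\ge c$, and

$$\operatorname{dist}(a_R,\operatorname{row}A')^2=(1-\lambda_R)\|a_R\|^2+o_P(1).\tag{8}$$

Together these give $\sigma_{\min}(A)\ge c$. The Marchenko–Pastur law then gives $\|A^+\|_{\rm HS}^2/d\to\lambda_R/(1-\lambda_R)$. The same holds for $D$.

Now condition also on $A,D$. The matrix $N$ has the form in Lemma C.2, with the first columns of $Q_R,Q_F$ set to zero. This changes $g_R,g_F$ by $O(1/d)$. By (6) and (1), $g_Rg_F\le1-c$ uniformly in $z$. Hence $V^\top(I+N)^{-1}U=V^\top U+o_P(1)$.

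The diagonal of $V^\top U$ is zero. For the lower entry, write $b_R=\theta_Ra_R+b^\perp$ and note that $a_R^\top Q_Re_1=\chi_R$. Given $a,b$ and the mask, the law of $Q_Re_1$ is invariant under rotations fixing $a_R$. Its norm is bounded w.h.p., so its inner product with $b^\perp$ is $o_P(1)$. The upper entry is handled in the same way. ∎

### C.3 Proof of Theorem 3.1

**Signal feedback.** We first show that $|\theta|\le1-c$ w.h.p. Write $b=\psi+h$, with $\psi=\sqrt{n_F}\varphi$ and $h\sim\mathcal N(0,I/d)$. The noise in $a$ is independent of $b$ and the mask, so

$$\theta=\frac{\langle\psi_R,b_R\rangle}{\|\psi_R\|^2+(1-p)\nu_F/\nu_R}\cdot\frac{\langle\psi_F,b_F\rangle}{\|b_F\|^2}+o_P(1).\tag{9}$$

It suffices to prove, up to $o_P(1)$ errors, that

$$\langle\psi_R,b_R\rangle\ge0,\qquad\langle\psi_R,h_R\rangle\le0,\qquad\langle h_F,b_F\rangle\ge0.\tag{10}$$

The first two inequalities put the first factor of (9) in $[0,1-c]$. Since $\langle\psi,h\rangle=o_P(1)$, the second also gives $\langle\psi_F,b_F\rangle\ge0$. The third gives $\langle\psi_F,b_F\rangle\le\|b_F\|^2$, so the second factor lies in $[0,1]$.

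For an independent mask, (10) is immediate. For the top mask, choose a deterministic $s$ with $\sum_j\mathbb P(|b_j|>s)=d_F$. By Markov's inequality, $s$ and the empirical threshold are $O_P(d^{-1/2})$.

The top mask differs from $\{j:|b_j|>s\}$ in $O_P(\sqrt d)$ coordinates. On those coordinates, $|b_j|,|h_j|,|\psi_j|$ are uniformly $O_P(\sqrt{\log d/d})$. So we may use the threshold $s$ in (10). Each expression is then a sum of independent terms with total variance $O(1/d)$, and each term has a mean of the required sign:

- $\psi_j\mathbb E[b_j;|b_j|\le s]\ge0$, by comparing the density of $b_j$ at $x$ and $-x$.
- $\psi_j\mathbb E[h_j;|b_j|\le s]=\frac{\psi_j}{d}\big(f(s+\psi_j)-f(s-\psi_j)\big)\le0$, where $f$ is the density of $h_j$.
- $\mathbb E[h_jb_j;|b_j|>s]\ge0$, because $x\mapsto x\mathbb 1\{|x|>s\}$ is nondecreasing.

**Convergence.** Fix $|z|\ge1$. W.h.p. the matrix (7) has bounded entries and determinant at least $c$ in modulus. The Woodbury formula gives $\|M(z)^{-1}\|\le K$.

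By Lemma C.3, the spectrum of $S$ lies in $[0,1-c]$. So (4) and (5) give $\sigma_{\min}(z-T)\ge c$ w.h.p., with $c$ independent of $z$.

The function $z\mapsto\sigma_{\min}(z-T)$ is 1-Lipschitz, and $\|T\|\le K$. A finite net therefore bounds the resolvent on all of $|z|\ge1-c'$, for some $c'>0$. Cauchy's formula gives $\|T^t\|\le K(1-c')^t$. Since $\|w^{t+1}-w^t\|\le K\|r^t\|$, the weights converge. ∎

### C.4 Proof of Theorem 3.2

Say that an event holds *overwhelmingly* if the probability that $\mathcal E$ holds and the event fails is $O(e^{-d})$. We find a constant $z_0>1$ such that $\operatorname{spr}T>z_0$ overwhelmingly, along any deterministic sequence of masks. Taking the worst mask for each $d$, a union bound over at most $2^d$ masks and Lemma C.1 then prove the theorem.

We use two standard facts.

**(F1)** Suppose a function of $X$ is $K/\sqrt d$-Lipschitz in $\|\cdot\|_{\rm HS}$ on $\mathcal E$ and converges in probability to a constant. Then it is overwhelmingly within any fixed distance of that constant. Indeed, Gaussian concentration for a Lipschitz extension gives failure probability $e^{-cd^2}$.

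**(F2)** Let $Z$ be an $l'\times l$ random matrix with $l+\varepsilon d\le l'\le d$. Suppose $Zy$ is Gaussian with covariance at least $cI/d$ for each unit vector $y$. Then

$$\mathbb P(\|Z\|\le K,\ \sigma_{\min}(Z)\le\delta)\le(3/\delta)^l(K'\delta)^{l'}\le e^{-d}$$

for a small enough constant $\delta$. This follows from a $\delta$-net of the sphere and the Gaussian density bound.

Put $m=n_F$ and $L(z)=Q_R(z)BQ_F(z)$. A Schur complement gives

$$\Delta(z):=\det M(z)=\det(I_m-CL(z)).$$

**Step 1: Stability makes $\Delta$ subexponential.** Fix $1<z_0<z$ and $\beta>0$. We show that, overwhelmingly,

$$\operatorname{spr}T\le z_0\quad\Longrightarrow\quad|\Delta(z)|\le e^{\beta d}.\tag{11}$$

If $\operatorname{spr}T\le z_0$, then (5) gives

$$\log|\Delta(z)|=-\sum_{k\ge1}\frac{\operatorname{tr}T^k-\operatorname{tr}S^k}{kz^k}.$$

The $k$th term is at most $2d(z_0/z)^k$ in modulus. By (F1), it therefore suffices to show that $d^{-1}(\operatorname{tr}T^k-\operatorname{tr}S^k)\to0$ in probability for each fixed $k$.

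When $B=0$, the matrix $T$ is block triangular with diagonal $S$. So the difference is a linear combination of traces of words in the blocks that contain $B$ but not $B^\top$. Removing the rank-one mean of $X$ changes each trace by $O_P(1)$. For centered $X$, each trace has variance $O(1)$ by the Gaussian Poincaré inequality. Integration by parts in one occurrence of $B$ expresses its mean as a bounded number of terms $d^{-1}\mathbb E\operatorname{tr}(H_1H_2^\top)$, where $H_1,H_2$ are subwords. These terms are $O(1)$, which proves (11).

**Step 2: Choice of evaluation points.** For fixed $z>1$, averaging over $B$ and applying the Marchenko–Pastur law give

$$\|L(z)\|_{\rm HS}^2/d\to\gamma(z):=\lim_d\|Q_R(z)\|_{\rm HS}^2\|Q_F(z)\|_{\rm HS}^2/d^2$$

in probability. The limiting spectra of $AA^\top,DD^\top$ are bounded away from zero, so $\gamma$ extends continuously to $[1,\infty)$. It vanishes at infinity, and

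$$\gamma(1)=\frac{\lambda_R\lambda_F}{(1-\lambda_R)(1-\lambda_F)}>1 .$$

Fix $z_*>z_0>1$ and $\gamma_0$ with $\gamma(z_*)>\gamma_0>1$. On $\mathcal E$, we have $\|L(z)\|\le K_1$ for all $z\ge z_*$.

We next use the second moment of a characteristic polynomial, as in Bordenave et al. (2022). Let $L$ be real and deterministic, with $\|L\|\le K_1$ and $\|L\|_{\rm HS}^2\ge\gamma_0d$. Let $C_0$ be a centered version of $C$. Diagonalize $L$ by its singular value decomposition and expand the determinant in principal minors. Distinct principal minors are uncorrelated, so

$$\mathbb E\det(I-C_0L)^2=\sum_{i=0}^m\frac{i!}{d^i}\,\mathsf e_i\big(\sigma_1(L)^2,\dots,\sigma_m(L)^2\big),$$

where $\mathsf e_i$ is the elementary symmetric polynomial. Take $i=\lfloor(\gamma_0-1)d/(2K_1^2)\rfloor$ and use $i!\,\mathsf e_i\ge(\gamma_0d-iK_1^2)^i$. For large $d$ this gives

$$\mathbb E\det(I-C_0L)^2\ge e^{c_1d},\qquad c_1=c_1(\gamma_0,K_1)>0.\tag{12}$$

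Put $q=\lceil32/c_1\rceil$. Choose $z_1,\dots,z_q\ge z_*$ at which $\gamma$ takes distinct values greater than $\gamma_0$, and write $L_j=L(z_j)$. For some $c_2>0$, the following hold overwhelmingly:

- (a) $\|L_j\|\le K_1$ and $\|L_j\|_{\rm HS}^2\ge\gamma_0d$.
- (b) For $i\neq j$, the matrix $L_i-L_j$ has at least $c_2d$ singular values exceeding $c_2$.
- (c) $\sigma_{\min}(L_j)\ge c_2$.

Part (a) follows from (F1), applied to $\|L_j\|_{\rm HS}/\sqrt d$. The same application gives $\|L_i-L_j\|_{\rm HS}\ge c\sqrt d$, which implies (b) because the operator norms are bounded. For (c), apply (F2) to $A^\top$, to $D^\top$, and to the restriction of $B$ to $\operatorname{row}D$. The last is an $n_R\times n_F$ Gaussian matrix given $D$.

From now on, condition on $A,B,D$ satisfying (a)–(c). Reserve the first $k=\lceil\varepsilon d\rceil$ rows of $C$. Let $G$ consist of its other $m'=m-k$ rows, which are centered, and let $E$ consist of the corresponding rows of $I_m$. Put $H_j=E-GL_j$.

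**Step 3: The kernels at different points are separated.** We claim that there are $\delta_*,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, overwhelmingly

$$\Big\|\sum_{j=1}^qL_jx_j\Big\|\ge\delta_*\Big(\sum_j\|x_j\|^2\Big)^{1/2}\qquad\text{for all }x_j\in\ker H_j.\tag{13}$$

Choose $\varepsilon_0$ so that $qk\le c_2d/2$. Decreasing $\varepsilon$ shrinks the kernels, so it suffices to treat $\varepsilon=\varepsilon_0$.

We prove by induction on $s$ that $\|\sum L_jx_j\|\ge\delta_s\max_j\|x_j\|$ whenever at most $s$ of the vectors are nonzero. The case $s=1$ is (c). Suppose that, after relabeling, a tuple $(x_1,\dots,x_s)$ in the kernels satisfies

$$\max_j\|x_j\|=1,\qquad\Big\|\sum_jL_jx_j\Big\|\le\delta\le\delta_{s-1}/2 .$$

The constants in the rest of this step do not depend on $\delta$.

Fix one vector of norm one. Omitting any other vector $x_j$ and applying the induction hypothesis gives $\|L_jx_j\|\ge\delta_{s-1}/2$. So every $x_j$ has norm at least $c$. Applying the hypothesis to scalar multiples of $x_1,\dots,x_{s-1}$ then gives

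$$\sigma_{\min}[L_1x_1,\dots,L_{s-1}x_{s-1}]\ge c.\tag{14}$$

Define $\Gamma(x_1,\dots,x_s)=(E\sum x_j,\ \sum L_jx_j)$. Since $Ex_j=GL_jx_j$, our tuple also satisfies $\|\Gamma x\|\le K\delta$.

By (b), there is a subspace $\mathcal Y$ of dimension at least $c_2d$ on which $L_1-L_2$ is bounded below by $c_2$. For $x\in\operatorname{row}E$ and $y\in\mathcal Y$,

$$\Gamma(x+y,-y,0,\dots,0)=(Ex,\ L_1x+(L_1-L_2)y).$$

This has norm at least $c(\|x\|+\|y\|)$. Hence $\Gamma$ has at least $m'+c_2d$ singular values bounded below by a constant.

Consider the deterministic set of all tuples satisfying $\max\|x_j\|\le1$, $\|\Gamma x\|\le K\delta$ and (14). Its projection onto those singular directions lies in a ball of radius $K\delta$. It therefore contains a $\delta$-net of size at most $K^d\delta^{-(sm-m'-c_2d)}$.

A net point close to our tuple satisfies $\|Ex_j-GL_jx_j\|\le K\delta$ for all $j<s$. For a fixed net point, (14) and the Gaussian density bound show that this has probability at most $(K\delta)^{(s-1)m'}$. The total probability is at most

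$$K^d\,\delta^{(s-1)m'-sm+m'+c_2d}=K^d\,\delta^{c_2d-sk}\le K^d\,\delta^{c_2d/2}.$$

For a small enough $\delta=\delta_s$, this is at most $e^{-d}$. There are finitely many choices of indices, so the induction is complete. Take $\delta_*=\delta_q/\sqrt q$.

**Step 4: The unreserved rows have large volume.** Let $\operatorname{vol}_j=\det(H_jH_j^\top)^{1/2}$. The rows of $I-C_0L_j$ are independent, with mean squared norm at most $1+K_1^2$. By Hadamard's inequality and (12), for small $\varepsilon$,

$$\mathbb E\operatorname{vol}_j^2\ge(1+K_1^2)^{-k}e^{c_1d}\ge e^{3c_1d/4}.$$

By (c) and (F2), overwhelmingly $\sigma_{\min}(H_j^\top)\ge\delta'$ for a constant $\delta'=\delta'(\varepsilon)$. Following Friedland et al. (2004), truncate the singular values and set

$$f(G)=\sum_{i\le m'}\log\max\{\sigma_i(H_j),\delta'\}.$$

This is a $K_1/\delta'$-Lipschitz function of the standard Gaussian matrix $\sqrt d\,G$. Hence $\log\mathbb Ee^{2f}\le2\mathbb Ef+K$. Since $e^f\ge\operatorname{vol}_j$, we get $\mathbb Ef\ge3c_1d/8-K$. Gaussian concentration now shows that, overwhelmingly,

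$$\operatorname{vol}_j=e^{f}\ge e^{c_1d/4}\qquad\text{for all }j\le q.\tag{15}$$

**Step 5: The reserved rows cannot cancel all the volumes.** Condition on $G$ satisfying (13) and (15). Let the $k$ columns of $W_j$ be an orthonormal basis of $\ker H_j$. Let $C_*,E_*$ be the reserved rows of $C,I_m$. Then

$$|\Delta(z_j)|=\operatorname{vol}_j\,|\det Z_j|,\qquad Z_j=(E_*-C_*L_j)W_j .$$

By (13), each row of $[Z_1,\dots,Z_q]$ has covariance at least $\delta_*^2I/d$. We may therefore write, jointly in law, $Z_j=Z_j'+\delta_*G_j$. Here the $G_j$ are independent $k\times k$ matrices with independent $\mathcal N(0,1/d)$ entries, independent of all the $Z_j'$.

Condition on the $Z'_j$, and express each determinant as the product of the distances from each row to the span of the preceding rows. A distance in codimension $i$ is the norm of a shifted Gaussian vector. It stochastically dominates $\delta_*/\sqrt d$ times the norm of a standard Gaussian vector in $\mathbb R^i$. Its moment of order $-1/2$ is thus at most $K(\delta_*^2i/d)^{-1/4}$. Consequently

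$$\mathbb E\prod_{j=1}^q|\det Z_j|^{-1/2}\le\Big(\frac K{\delta_*^2\varepsilon}\Big)^{qk/4}\le e^{qc_1d/32}.$$

The last inequality holds for small $\varepsilon$, because $\delta_*$ does not depend on $\varepsilon$.

By Markov's inequality, the probability that $|\det Z_j|\le e^{-c_1d/8}$ for every $j$ is at most $e^{-qc_1d/32}\le e^{-d}$. With (15), this shows that $\max_j|\Delta(z_j)|\ge e^{c_1d/8}$ overwhelmingly. Applying (11) at each $z_j$ with $\beta=c_1/16$ gives $\operatorname{spr}T>z_0$ overwhelmingly. ∎

### C.5 Proof of Theorem 3.3

The displacement lies in $\operatorname{row}A\oplus\operatorname{row}D$ and satisfies $X(w^\infty-w^0)=-r^0$. Multiplying by $Q(1)$ gives

$$M(1)(w^\infty-w^0)=-2\sqrt{n_F}\,Ue_2 .$$

Use $M^{-1}U=(I+N)^{-1}U\,(I_2+V^\top(I+N)^{-1}U)^{-1}$ and (7) to obtain

$$\frac{w^0-w^\infty}{2\sqrt{n_F}}=\hat x+o_P(1),\qquad\hat x=(I+N)^{-1}x,\qquad x=\frac{(-\theta_FA^+e_1,\ D^+e_1)}{1-\theta}.$$

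Apply Lemma C.2(3), with $g_R\to\lambda_R/(1-\lambda_R)$ and $g_F\to\lambda_F/(1-\lambda_F)$. Multiply its two identities by $1-\lambda_R$ and $1-\lambda_F$, respectively, and add them:

$$(1-\lambda)\|\hat x\|^2=(1-\lambda_R)\|x_R\|^2+(1-\lambda_F)\|x_F\|^2+o_P(1).$$

The norm $\|A^+e_1\|$ is the reciprocal of the distance in (8), and likewise for $D$. Substitution proves (3).

The margin of a fresh sample has law $\mathcal N(\langle w,\varphi\rangle,\|w\|^2/d)$. The minimum-norm interpolant has norm $O(\sqrt d)$ w.h.p. By Lemma C.2(2), $|\langle w^\infty,\varphi\rangle|$ is w.h.p. bounded by a constant that is uniform over $p\in(p_-,p_+)$. By (3), $\|w^\infty\|/\sqrt d\ge c(1-\lambda)^{-1/2}-K$ w.h.p., again with uniform constants. So the test error tends to $1/2$ as $\lambda\to1$.

With negligible signal and an independent mask, $\theta_R,\theta_F\to0$ and $\|b_F\|^2\to p$. Finally, $p(1-\lambda)$ is concave in $p$ with derivative $1-\nu_R/(1-p)^2$, which vanishes at $p^*$. ∎

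### C.6 Proof of Theorem 3.4

By symmetry, take the entries of $\varphi$ positive. The variables $\sqrt d\,b_j$ are then independent copies of $\beta\sim\mathcal N(\mu,1)$. Let $\mathcal B=\{|\beta|\le s\}$, with $s$ chosen so that $\mathbb P(\mathcal B)=p$. Formula (9) also holds for the bottom mask, and the law of large numbers gives

$$\theta\to\theta_\infty=\frac{\mu^2}{\mu^2+\nu_F/\nu_R}\cdot\frac{\mathbb E[\beta\mid\mathcal B^c]\;\mathbb E[\beta\mid\mathcal B]}{\mathbb E[\beta^2\mid\mathcal B]}.$$

Let $t_p$ be the standard normal $p$-quantile, and let $f_p$ be the standard normal density there. As $\mu\to\infty$, the event $\mathcal B$ differs from $\{\beta-\mu\le t_p\}$ by an event of probability $e^{-\Omega(\mu^2)}$. Hence

$$\mathbb E[\beta\mid\mathcal B^c]=\mu+\frac{f_p}{1-p}+O(\mu^{-1}),\qquad \mathbb E[\beta\mid\mathcal B]=\mu-\frac{f_p}p+O(\mu^{-1}),$$

$$\mathbb E[\beta^2\mid\mathcal B]=\mu^2-\frac{2\mu f_p}p+O(1).$$

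Since $\nu_F/\nu_R<1$, it follows that

$$\theta_\infty=1+\frac{f_p}{p(1-p)\mu}+O(\mu^{-2}),$$

with an implied constant depending only on $p$. Thus $\theta_\infty>1$ for $\mu\ge\mu_0(p)$.

The spectrum of $S$ lies in $[0,1-c]$ w.h.p., so $\chi_R,\chi_F=1-O(z-1)$ for real $z\ge1$. At some fixed real $z>1$, the determinant of (7) is therefore negative w.h.p. Also $\det(I+N)>0$, because $N$ is real and $\operatorname{spr}N<1$. The matrix determinant lemma and (5) give $\det(z-T)<0$. So $T$ has a real eigenvalue greater than $z$, and Lemma C.1 applies. ∎

### C.7 Proof of Corollary 3.5

For part 1, let $T$ be the iteration matrix with $\rho_R=\rho_F=0$. Then $r^{t+1}=Tr^t+e^t$ with $\|e^t\|\le K\tau$.

If $\lambda<1$, sum the bound on $\|T^t\|$ from App. C.3. If $\lambda>1$, take the unit left eigenvector $u$ of Lemma C.1, with eigenvalue $z$. Then

$$|u^\top r^{t+1}|\ge|z|\,|u^\top r^t|-K\tau .$$

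This grows exponentially whenever $|u^\top r^0|>K\tau/(|z|-1)$. There are finitely many masks, so a single $\tau_0>0$ works for all of them. Moving the forget target rescales $r^0$, which gives the last assertion.

For part 2, the margins still obey a closed recursion. Its derivative at the optimal margins is $T$, with each part's step size and $\rho$ multiplied by the curvature of its loss. The spectral bounds in App. C.3 and C.4 give local stability and instability by linearization. ∎
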